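# Lower Bounds for Recognizing Random Utility in Pairwise Choice Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pairwise Choice Markov Chain (PCMC) model of Ragain and Ugander describes choices from every subset of $N$ alternatives using $N(N-1)$ transition rates. Its authors asked for necessary and sufficient conditions on the rates under which it is a random utility model (RUM). We show that the small number of parameters does not lead to a simple criterion.

Each of the $N(2^{N-1}-2)$ essential Block–Marschak inequalities is the only one violated by some PCMC model. It follows that every criterion built from signs of polynomials in the rates has at least that total degree. Deciding whether a rate matrix given in binary defines a RUM is $\mathsf{coNP}^{\mathsf{PP}}$-hard, and the promise version with a tolerance given in binary is complete for that class. These results use matrices that differ in one rate from a reversible matrix, which always defines a RUM. For general matrices, it is NP-hard even to distinguish a nearly maximal violation of regularity from near agreement with a single ranking. Both reductions use rates that span an exponential range.

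## 1 Introduction

A basic question about a discrete choice model is whether its predictions could come from a population of individuals, each choosing the best available alternative under a fixed ranking. Models with this property are *random utility models* (RUMs). The Multinomial Logit (MNL) model is the standard example. Every RUM is *regular*: enlarging a menu never raises the probability of an alternative already in it.

Falmagne [3] proved that a choice rule is a RUM exactly when it satisfies the linear inequalities of Block and Marschak [2]. There are exponentially many of these, as one expects for a rule with exponentially many degrees of freedom. For a model with few parameters, one might hope for a much shorter test.

The Pairwise Choice Markov Chain (PCMC) model of Ragain and Ugander [1] assigns a transition rate to each ordered pair of alternatives. The choice from a menu follows the stationary distribution of the chain restricted to that menu. Ragain and Ugander showed that the family contains both MNL and non-regular models. They left open the problem of characterizing the rate matrices that give RUMs.

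**The present work.** We give three lower bounds on any answer to this problem. Call a rate matrix *almost reversible* if changing at most one rate makes it reversible.

1. **No essential inequality can be dropped** (Theorem 1). For $N\ge3$ alternatives, removing the trivially redundant Block–Marschak inequalities leaves $N(2^{N-1}-2)$. For each of these, some almost reversible model violates it and no other. Hence any description of the RUM rate matrices by polynomial signs has total degree at least $N(2^{N-1}-2)$. This bound is unconditional.

2. **Recognition is hard for $\mathsf{coNP}^{\mathsf{PP}}$** (Theorem 2). This holds for rates given in binary, even if the model is regular and almost reversible. So neither being a RUM nor failing to be one has efficiently checkable certificates, unless the polynomial hierarchy collapses. The bound is tight for the promise version with a tolerance given in binary.

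3. **Large violations are also hard to detect** (Theorem 3). For general rates given in binary, it is NP-hard to distinguish a model that almost always follows one ranking from a model in which enlarging a menu raises a probability from nearly $0$ to nearly $1$.

The first two results come from one construction. We perturb a single rate of an MNL chain and pass the disturbance along a path of rarely chosen alternatives. Under MNL it is extremely unlikely that all of these alternatives are ranked highly. The corresponding inequalities therefore have very little slack, and they detect a disturbance too small to violate the others.

The closest structural result is due to Valkanova [6]. In a framework that allows menu-dependent transitions, she shows that reversible chains with positive transitions generate exactly the MNL rules. Our results show how much changes one rate away from that case. For unrestricted choice rules, the facets of the RUM polytope were identified by Suck and explained through network flows by Fiorini [4]; see [5]. Those results do not say which facets matter on a family with only $N(N-1)$ parameters.

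Random utility is also known to be hard to characterize when probabilities are given on only some menus, such as pairs [7]; see [8] for recent computational work. There the other menus must be filled in, whereas a PCMC model specifies every probability and each is efficiently computable. Chakrabarty and Huang [9] study signs of Möbius coefficients for set functions given by an oracle. Fournier, Malod and Mengel [10] show that coefficient problems for arithmetic formulas are complete for classes in the counting hierarchy, and our Proposition 3 uses a padding step like theirs. We also use two classical ideas: separation of time scales [13] and the electrical view of reversible chains [14].

## 2 The PCMC model

Let $U=\{0,\dots,N-1\}$, and call its nonempty subsets *menus*. A rate matrix $Q$ specifies $q_{ij}$ for $i\ne j$. The probability $p_{iT}$ of choosing $i$ from $T$ is the stationary mass of $i$ in the continuous time chain on $T$ with these rates. All rates we construct are positive. Scaling $Q$ does not change $p$, so the normalization $q_{ij}+q_{ji}\ge1$ of [1] can always be met.

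The matrix is *reversible* if $\gamma_iq_{ij}=\gamma_jq_{ji}$ for some positive weights $\gamma$. Detailed balance then gives the MNL rule $p_{iT}=\gamma_i/\gamma(T)$, where $\gamma(T)=\sum_{j\in T}\gamma_j$.

A choice rule is a *RUM* if $p_{iT}$ is the probability that $i$ comes first in $T$ under some random strict ranking of $U$. We write $A+i$ and $A-i$ for adding and removing an element.

### 2.1 Block–Marschak polynomials

Let $u_j=\mathbf 1[j\notin T]$ indicate that $j$ is absent. A function $f$ of $T\subseteq V$ has a unique multilinear expansion in the $u_j$. The coefficient of $\prod_{j\in A}u_j$ is
$$[A]f=\sum_{B\subseteq A}(-1)^{|A\setminus B|}f(V\setminus B).$$
Thus $|[A]f|\le2^{|A|}\max|f|$, and $[A]f=0$ if $f$ does not depend on some $u_j$ with $j\in A$.

For $A\subseteq U-i$, the *Block–Marschak polynomial* $K(i,A)$ is the coefficient $[A]$ of $T\mapsto p_{iT}$. Equivalently,
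$$p_{iT}=\sum_{A\subseteq U\setminus T}K(i,A).\tag{1}$$
Falmagne's theorem [3] states that a choice rule defined on all menus is a RUM if and only if every $K(i,A)\ge0$. In that case $K(i,A)$ is the probability that $A$ is exactly the set ranked above $i$.

Two kinds of inequality are always redundant, since $K(i,\emptyset)=p_{iU}$ and $K(i,U-i)=\sum_{j\ne i}K(j,U-i-j)$ [4]. We call $(i,A)$ *essential* if $1\le|A|\le N-2$.

Using $1/x=\int_0^\infty e^{-tx}dt$, the polynomials of the MNL rule are
$$K^\gamma(i,A)=\gamma_i\int_0^\infty e^{-t\gamma(U\setminus A)}\prod_{j\in A}(1-e^{-t\gamma_j})\,dt.\tag{2}$$
If all $\gamma_j\le1$, restricting the integral to $[1,2]$ gives
$$K^\gamma(i,A)\ge(2e^2)^{-N}\prod_{j\in A+i}\gamma_j.\tag{3}$$

### 2.2 Averaging networks from separated time scales

If later alternatives move much more slowly than earlier ones, the stationary distribution can be approximated in a single pass.

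**Proposition 1.** *Let $\gamma_j>0$, let $a_{ij},b_{ij}\ge0$ for $i<j$, and let $0<\varepsilon<1$. Define*
$$q_{ij}=\varepsilon^j(a_{ij}+\varepsilon)/\gamma_i,\qquad q_{ji}=\varepsilon^j(b_{ij}+\varepsilon)/\gamma_j\qquad(i<j).$$
*Let $T$ be a menu for which all denominators in the following recursion are positive:*
$$h_{\min T}=1,\qquad h_j=\frac{\sum_{i\in T,\,i<j}a_{ij}h_i}{\sum_{i\in T,\,i<j}b_{ij}}\quad(j\in T,\ j\ne\min T).$$
*Let $D\ge1$ bound all $a_{ij},b_{ij},\gamma_j,1/\gamma_j$, and the reciprocals of the nonzero $b_{ij}$. Then*
$$\left|p_{jT}-\frac{\gamma_jh_j}{\sum_{k\in T}\gamma_kh_k}\right|\le2ND(D+1)(1+D^2)^N\varepsilon.$$

*Proof.* All sums are over $T$. Put $g_j=p_{jT}/\gamma_j\le D$. Dividing the balance equation at $j$ by $\varepsilon^j$ gives
$$\Big|g_j\sum_{i<j}b_{ij}-\sum_{i<j}a_{ij}g_i\Big|\le ND(D+1)\varepsilon.$$
The errors $e_j=g_j-g_{\min T}h_j$ therefore satisfy $e_{\min T}=0$ and
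$$|e_j|\le D^2\sum_{i<j}|e_i|+ND^2(D+1)\varepsilon.$$
By induction, $\sum_j|e_j|\le N(D+1)(1+D^2)^N\varepsilon$. Normalization gives $g_{\min T}\sum_k\gamma_kh_k=1-\sum_k\gamma_ke_k$. So the difference in the statement is at most $2D\sum_k|e_k|$. ∎

**Definition 1 (Averaging network).** An averaging network has weights $w_{ij}\ge0$ for $i<j$, with $w_{01}=1$ and all $w_{0j}\ge1$. It also has two source values $s_0,s_1\in[-1,1]$. On a menu $T\supseteq\{0,1\}$, its *potentials* are $\phi_0=s_0$, $\phi_1=s_1$, and
$$\phi_j(T)=\frac{\sum_{i\in T,\,i<j}w_{ij}\phi_i(T)}{\sum_{i\in T,\,i<j}w_{ij}}\qquad(j\in T,\ j\ge2).$$
We set $\phi_j(T)=0$ if $j\notin T$ or $\{0,1\}\not\subseteq T$. Given $\gamma$ and $|\tau|\le1/2$, the *ideal rule* is
$$p^*_{jT}=\frac{\gamma_j(1+\tau\phi_j(T))}{\sum_{k\in T}\gamma_k(1+\tau\phi_k(T))}.\tag{4}$$
Its Block–Marschak polynomials are denoted $K^*$.

To *realize* the ideal rule, apply Proposition 1 with $a=b=w$, except that $a_{01}=(1+\tau s_1)/(1+\tau s_0)$. Only $q_{01}$ depends on $\tau$, and $\tau=0$ gives a reversible matrix. So the realization is almost reversible.

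If $\{0,1\}\not\subseteq T$, detailed balance gives $p_{jT}=p^*_{jT}$. Otherwise $h_j=(1+\tau\phi_j)/(1+\tau s_0)$, and Proposition 1 bounds $|p_{jT}-p^*_{jT}|$. For rational data, any accuracy $2^{-m}$ is thus reached by rates whose bit length is polynomial in $m$ and the size of the data.

## 3 Amplification

We now isolate the inequalities that a very small disturbance can violate.

**Definition 2 (Wire).** A set $W=\{v_0,\dots,v_r\}$ with $r\ge1$ and nonempty complement $H$ is a *wire with signal $\sigma$* if:

- (a) for $j\in H$, the potential $\phi_j(T)$ depends only on $T\cap H$, and all potentials vanish when $T\cap H=\emptyset$;
- (b) for $k<r$, the potential $\phi_{v_k}$ does not depend on $u_{v_r}$;
- (c) $\phi_{v_r}(T)=\sigma(T\cap H)\prod_{k=0}^r(1-u_{v_k})$.

Fix weights $\gamma_j\in[\gamma_{\min},1]$ on $H$. Write $Z(S)=\gamma(S)$ for $S\subseteq H$. For $B\subsetneq H$, define
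$$I_k(B)=[B]\frac{k!}{Z^{k+1}}=\int_0^\infty t^ke^{-t\gamma(H\setminus B)}\prod_{j\in B}(1-e^{-t\gamma_j})\,dt>0.\tag{5}$$
For a real parameter $\lambda$, put
$$M_1(B)=I_r(B)+\lambda\,[B]\frac{\sigma}{Z},\qquad M_2(B)=I_{r+1}(B)+\lambda\,[B]\frac{\sigma}{Z^2}.\tag{6}$$
Since $B\ne H$, these coefficients involve only nonempty subsets of $H$.

**Proposition 2.** *Give each wire element weight $\eta$. Set $\tau=\lambda(-\eta)^r$, where $|\lambda|\le\lambda_0$ and $\lambda_0\ge2$. There is $C=2^{\operatorname{poly}(N,\log(1/\gamma_{\min}),\log\lambda_0)}$ such that for $0<\eta\le1/C$:*

1. *For $B\subsetneq H$,* $\ |K^*(v_r,B\cup(W-v_r))-\eta^{r+1}M_1(B)|\le C\eta^{r+2}$.
2. *For $i\in H$ and $B\subseteq H-i$,* $\ |K^*(i,B\cup W)-\eta^{r+1}\gamma_iM_2(B)|\le C\eta^{r+2}$.
3. *Every other pair satisfies* $K^*(i,A)\ge\eta^{|(A+i)\cap W|}/C$.

*Proof.* Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide factors of the size allowed for $C$. In particular, taking a coefficient preserves an $O(\cdot)$ bound. We may assume $\eta\le\gamma_{\min}$ and $|\tau|\le1/2$.

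Put $\Delta_i(T)=p^*_{iT}-\gamma_i/\gamma(T)$, so that $K^*(i,A)=K^\gamma(i,A)+[A]\Delta_i$. Write
$$S=T\cap H,\qquad\ell=|T\cap W|,\qquad\Psi=\sum_{j\in H}\gamma_j\phi_j,\qquad\Phi=\sum_{v\in W}\phi_v.$$
If $S=\emptyset$, then $\Delta_i=0$, and we interpret all terms of (7) and (8) below as zero. Otherwise (4) gives exactly $\Delta_i=\tau\gamma_if_i(\eta\ell,\eta\Phi)$, where
$$f_i(x,y)=\frac{\phi_i(Z+x)-\Psi-y}{(Z+x)(Z+x+\tau\Psi+\tau y)}.$$
We have $|\Psi|\le Z$. For $|y|\le x\le N$, the denominator is therefore at least $\gamma_{\min}^2/2$, and $f_i$ and its first two derivatives are $O(1)$. Moreover,
$$f_i(0,0)=\phi_i/Z-\Psi/Z^2+O(\eta^r),\qquad\partial_yf_i(0,0)=-1/Z^2+O(\eta^r).$$
Taylor's theorem, property (a), and $r\ge1$ now give
$$\Delta_i=\tau E_i(S)+\tau\eta\,\ell E_i'(S)-\tau\eta\gamma_i\Phi/Z^2+O(\eta^{r+2})\qquad(i\in H),\tag{7}$$
$$\Delta_i=\tau\eta\,(\phi_i/Z-\Psi/Z^2)+O(\eta^{r+2})\qquad(i\in W).\tag{8}$$
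Here $E_i$ and $E_i'$ are $O(1)$ and, like $Z$ and $\Psi$, depend on the menu only through $S$.

Let $k=|(A+i)\cap W|$. By (3), $K^\gamma(i,A)=\Omega(\eta^k)$.

*Case $k=0$.* The perturbation $[A]\Delta_i$ is $O(\eta^r)$, so claim 3 holds.

*Case $1\le k\le r$.* If $i\in H$, then $A$ meets $W$, so the first term of (7) has coefficient zero. Whether $i\in H$ or $i\in W$, we get $[A]\Delta_i=O(\eta^{r+1})$, and claim 3 holds.

*Case $k=r+1$.* Put $B=A\cap H$. There are four possibilities.

- If $i\in W-v_r$, then $v_r\in A$. By (b), the explicit terms of (8) have coefficient zero. So $[A]\Delta_i=O(\eta^{r+2})$, and claim 3 holds.

- If $i=v_r$ and $B=H$, then (2) gives $K^\gamma(i,A)\ge\eta\int_0^\infty e^{-t\eta}(1-e^{-t\eta})^{N-1}dt=1/N$. Claim 3 again holds.

- If $i=v_r$ and $B\ne H$, then $v_0\in A$, so $\Psi/Z^2$ has coefficient zero. By (c),
$$[A]\Delta_i=\tau\eta(-1)^r[B](\sigma/Z)+O(\eta^{r+2}).$$
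In (2), substitute $e^{-t\eta}(1-e^{-t\eta})^r=(t\eta)^r+O((t\eta)^{r+1})$, which is valid for all $t\ge0$. This gives $K^\gamma(i,A)=\eta^{r+1}I_r(B)+O(\eta^{r+2})$, proving claim 1.

- If $i\in H$, then $A\supseteq W$. The first two terms of (7) are affine in the wire variables, so they have coefficient zero because $|W|\ge2$. By (b), only $\phi_{v_r}$ contributes from $\Phi$. Hence
$$[A]\Delta_i=-\tau\eta\gamma_i(-1)^{r+1}[B](\sigma/Z^2)+O(\eta^{r+2}).$$
As before, (2) gives $K^\gamma(i,A)=\eta^{r+1}\gamma_iI_{r+1}(B)+O(\eta^{r+2})$, proving claim 2. ∎

## 4 Irredundancy

### 4.1 Violating a single inequality

A wire attached directly to the perturbed rate can be aimed at any essential inequality.

**Theorem 1.** *Let $N\ge3$ and let $(i,A)$ be essential. There is a line segment of positive rate matrices $Q(\mu)$, $0\le\mu\le\mu_1$, along which only one rate varies, such that:*

- *$Q(0)$ is reversible;*
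- *$K(j,B)>0$ on the whole segment for every $(j,B)\ne(i,A)$;*
- *$K(i,A)<0$ at $Q(\mu_1)$.*

*Proof.* Put $r=|A|$, $W=A+i$, and $H=U\setminus W\ne\emptyset$. Relabel so that $0\in H$, $v_k=k+1$, and $v_r=i$. Give $H$ unit weights $\gamma_j$.

Use sources $s_0=0$ and $s_1=1$. Set $w_{0j}=1$ for all $j\ge1$, set $w_{v_{k-1}v_k}=1$, and let all other network weights be zero. All potentials on $H$ vanish. The potential of $v_k$ is $2^{-k}$ if $0,v_0,\dots,v_k$ are all present, and zero otherwise. So $W$ is a wire with signal $\sigma=2^{-r}(1-u_0)$.

Take $\lambda=-2^r\mu$ with $\mu\ge0$. For $0\in B\subsetneq H$, equation (6) gives
$$M_1(B)=I_r(B)+\mu I_0(B-0)>0,\qquad M_2(B)=I_{r+1}(B)+\mu I_1(B-0)>0.$$
For $0\notin B$, it gives
$$M_1(B)=I_r(B)-\mu I_0(B),\qquad M_2(B)=I_{r+1}(B)-\mu I_1(B).\tag{9}$$

Let $\xi$ be exponential with rate $|H|$. By (5), $I_k(B)=\mathbb E[\xi^k(e^\xi-1)^{|B|}]/|H|$. Each expression in (9) therefore vanishes at
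$$\mu=\frac{\mathbb E[\xi^rg(\xi)]}{\mathbb E[g(\xi)]},$$
where $g(t)=(e^t-1)^{|B|}$ for $M_1$, and $g(t)=t(e^t-1)^{|B|}$ for $M_2$.

For $M_1(\emptyset)$, the function $g$ is constant and the threshold is $\mu_*=\mathbb E\xi^r$. In every other case $g$ is strictly increasing. Then $\xi^r$ and $g(\xi)$ have positive covariance, so the threshold exceeds $\mu_*$.

Choose $\mu_1>\mu_*$ below all the other thresholds. Then $M_1(\emptyset)<0$ at $\mu_1$, and every other $M_1(B)$ and $M_2(B)$ is positive on $[0,\mu_1]$. Proposition 2 transfers these signs to $K^*$ for small $\eta$, uniformly in $\mu$. Realizing the ideal rule with a sufficiently small $\varepsilon$ preserves them, again uniformly. Only $q_{01}$ depends on $\mu$, and it is affine in $\mu$. ∎

### 4.2 Local and polynomial criteria

**Corollary 1.** *For every $N\ge3$, some almost reversible PCMC model is not a RUM, although its restriction to every nonempty proper subset of $U$ is a RUM.*

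*Proof.* Take a segment from Theorem 1. Let $\beta>0$ bound all the other polynomials from below on it, and choose a point where $-\beta<K(i,A)<0$. By (1), the polynomials of the restriction to $V\subsetneq U$ are $\sum_{B'\subseteq U\setminus V}K(j,B\cup B')$. Each sum has at least two terms, so it is positive. ∎

The next bound allows any polynomials and any Boolean combination of their signs.

**Corollary 2.** *Let $N\ge3$, and let $f_1,\dots,f_s$ be nonzero real polynomials in the rates. Suppose their signs determine whether a matrix with all rates greater than $1$ is a RUM. Then*
$$\sum_k\deg f_k\ge N(2^{N-1}-2).$$

*Proof.* By the Markov chain tree theorem, each $p_{iT}$ is a rational function with positive denominator on positive rates. So for each essential pair $e$, there is a polynomial $P_e$ with the same sign as $K(e)$. Put $f=\prod_kf_k$.

Fix $e$, and scale its segment so that all rates exceed $1$. Write $y$ for the varying rate and $x$ for the others. Thicken the segment to a box $\Omega\times J$, with $\Omega$ open, on which all other Block–Marschak polynomials are positive. We may also assume that $P_e$ has opposite signs at the two ends of $J$ for every $x\in\Omega$.

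In this box, the RUMs are the points with $P_e\ge0$. Each fiber $\{x\}\times J$ thus contains a zero of $P_e$ that is a limit of non-RUMs. The polynomial $f$ vanishes there too, since otherwise the signs of all the $f_k$ would be locally constant.

Two non-proportional irreducible polynomials can share a zero $(x,y)$ only for $x$ in a proper algebraic set. This follows from their resultant in $y$, or directly if one of them does not involve $y$. Choose $x\in\Omega$ outside these sets for all pairs of factors of $f$ and $P_e$. We conclude that $f$ and $P_e$ have a common irreducible factor $g_e$ that vanishes somewhere in the box.

For $e'\ne e$, the polynomial $P_{e'}$ is positive on this box, so $g_e$ does not divide it. The factors $g_e$ are therefore pairwise non-proportional. Hence $\deg f$ is at least the number of essential pairs. ∎

## 5 Complexity

A polynomial of exponential degree can still be easy to evaluate, so Corollary 2 does not rule out an efficient test. We now address that possibility. Rates are rational and written in binary. The distance from random utility is
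$$d(Q)=\min_{p'\text{ a RUM}}\ \max_{i\in T\subseteq U}|p_{iT}-p'_{iT}|.$$

### 5.1 Coefficients of formulas

The problem E-MAJSAT takes a Boolean formula $\psi(x,y)$, with $x\in\{0,1\}^k$ and $y\in\{0,1\}^m$. It asks whether some $x$ has $\#(x)>2^{m-1}$, where $\#(x)$ counts the satisfying $y$. This problem is $\mathsf{NP}^{\mathsf{PP}}$-complete [11].

Our arithmetic formulas use variables, integer constants, addition and multiplication. We regard them as functions on the Boolean cube, so $[B]F$ is a coefficient of the multilinear expansion.

**Proposition 3.** *From $\psi$ one can compute in polynomial time an arithmetic formula $F$ with the following property. If $\psi$ is a no-instance, every $[B]F\ge1$. If it is a yes-instance, some $[B]F\le-1$.*

*Proof.* Use the $n=2k+m$ variables $z_{i0},z_{i1}$ for $i\le k$ and $y_j$ for $j\le m$. Write $\psi$ using negation and conjunction, and replace these by $1-a$ and $ab$. Let $P$ be the product of $1+u$ over all $n$ variables $u$. Put
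$$E=\prod_i(z_{i0}+z_{i1})\prod_jy_j,$$
$$G=\psi(z_{11},\dots,z_{k1},y)\prod_i(z_{i0}-z_{i1})^2\prod_j(2y_j-1),$$
$$F=2^{n+2}(P-E)+(2^m+1)E-2G.$$

Every coefficient of $P$ is $1$. The monomials of $E$ correspond to the sets $B_x=\{z_{ix_i}:i\le k\}\cup\{y_1,\dots,y_m\}$.

In the alternating sum for $[B_x]G$, a point contributes only if every $z_{ix_i}$ equals $1$. Its sign is then $\prod_j(2y_j-1)$, so $[B_x]G=\#(x)$. Thus $[B_x]F=2^m+1-2\#(x)$. For all other $B$, the bound $|G|\le1$ gives $[B]F\ge2^{n+2}-2^{n+1}\ge1$. ∎

### 5.2 Formulas as averaging networks

Use sources $s_0=-1$ and $s_1=1$. Give every item $j\ge2$ a base weight of $1$ on each source. Any additional weights are called its *inputs*, and repeated inputs add. The base weights contribute $0$ to the numerator of $\phi_j$ and $2$ to its denominator.

After the sources comes a set $X$ of *variable items*. These have no inputs, so their potential is zero. Their absence indicators $u_x$ serve as the variables of a formula. The items after $X$ are *gates*. A menu is *intact* if it contains both sources and all gates.

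**Proposition 4.** *Given an arithmetic formula $G$ in $(u_x)_{x\in X}$, one can compute in polynomial time such a network, an item $o$, and a positive integer $L$, with $\phi_o=G(u)/L$ on every intact menu. The number of gates does not depend on the values of the constants in $G$.*

*Proof.* Say that a pair of items $(g^+,g^-)$ *carries $f$ at scale $L$* if their potentials are $\pm f/L$ on intact menus. The pair $(1,0)$ carries $1$ at scale $1$. Swapping a pair negates $f$. Two further operations each add a pair of gates.

*Linear combination.* Suppose two pairs carry $f_1,f_2$ at scales $L_1,L_2$, and let $c_1,c_2\ge0$ be integers. Give each new gate the corresponding members of these pairs as inputs, with weights $c_1L_1$ and $c_2L_2$. The new pair carries $c_1f_1+c_2f_2$ at scale $2+c_1L_1+c_2L_2$.

*Multiplication by $1+u_x$.* Give each new gate the input $g^\pm$ with weight $1$, and the input $x$ with weight $3$. Its potential is
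$$\frac{\phi_{g^\pm}}{3+3(1-u_x)}=\frac{(1+u_x)\phi_{g^\pm}}6.$$
The new pair carries $(1+u_x)f$ at scale $6L$.

By induction on $G$, any pair carrying $f$ can be extended to a pair carrying $fG$. For a constant, use a linear combination. For a variable, use $fu_x=(1+u_x)f-f$. For a sum, add $fG_1$ and $fG_2$. For a product, build $(fG_1)G_2$.

The number of operations is linear in the size of $G$. Each multiplies the largest scale by at most $\max(6,2+c_1+c_2)$, so all bit lengths are polynomial. Start from $f=1$, and let $o$ be the positive member of the final pair. ∎

This computation is correct only on intact menus, while a RUM must account for all menus. A long wire solves the problem, because it gives exponentially more slack to every inequality in (6) that involves a missing gate.

### 5.3 Recognizing random utility

**Theorem 2.**

- *(i) Deciding whether a rational rate matrix given in binary defines a RUM is $\mathsf{coNP}^{\mathsf{PP}}$-hard under polynomial-time many-one reductions. This holds even for regular, almost reversible models with positive rates.*
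- *(ii) Given $Q$ and a rational $\delta\in(0,1]$, both in binary, the promise problem of accepting when $d(Q)=0$ and rejecting when $d(Q)\ge\delta$ is $\mathsf{coNP}^{\mathsf{PP}}$-complete.*

*Proof.* **Construction.** Take $F$ from Proposition 3, and identify its $n$ variables with $(u_x)_{x\in X}$. Let $H$ consist of the sources, $X$, and the gates built below. Give each variable item weight $\gamma_x=1/(2n)$. Give the other $c$ items of $H$ weight $1$. On intact subsets of $H$,
$$2nZ=2nc+n-\sum_{x\in X}u_x.$$
Apply Proposition 4 to the product of this expression and $F$. The gate count does not depend on the constants, so $c$ can be computed first. We obtain $\phi_o=2nZF/L$ on intact menus.

Append items $v_0,\dots,v_r$, each with the base weights and one input of weight $1$. The input of $v_0$ is $o$, and the input of $v_k$ is $v_{k-1}$. These items form a wire with signal $\sigma=3^{-(r+1)}\phi_o$.

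Choose a polynomially bounded integer $r\ge6c$ satisfying
$$e^{r/(2c)}\ge1+2(4n)^{|H|}\big(1+2^{|H|+1}nL\big).\tag{10}$$
Set
$$\mu=\frac{2\,r!}{c^{r+1}},\qquad\lambda=\frac{3^{r+1}\mu L}{2n}.$$
Since $r!\ge(r/e)^r\ge(2c)^r\ge c^{r+1}$, we have $\mu\ge2$. On intact menus $\lambda\sigma=\mu ZF$. On all menus $|\lambda\sigma|\le\mu L/(2n)$.

**Sets containing a source or gate.** Let $B\subsetneq H$ with $B\not\subseteq X$. Then $\gamma(H\setminus B)\le c-\frac12$. For $t\ge1$, each factor $1-e^{-t\gamma_j}$ in (5) is at least $1/(4n)$. Hence, for $k\in\{r,r+1\}$,
$$I_k(B)\ge(4n)^{-|H|}\left(\frac{r!}{(c-\frac12)^{r+1}}-1\right)\ge(4n)^{-|H|}\,\frac\mu2\,\big(e^{r/(2c)}-1\big).$$
Since $Z\ge1/(2n)$ on nonempty sets, each signal term in (6) has absolute value at most $2^{|H|+1}nL\mu$. By (10), both $M_1(B)$ and $M_2(B)$ are at least $\mu$.

**Sets of variable items.** If $B\subseteq X$, only intact menus enter the coefficients. So
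$$M_1(B)=I_r(B)+\mu[B]F,\qquad M_2(B)=I_{r+1}(B)+\mu[B](F/Z).$$
Also $\gamma(H\setminus B)\ge c$, so $0<I_r(B)\le r!/c^{r+1}=\mu/2$.

If some $[B]F\le-1$, then $M_1(B)\le-\mu/2\le-1$.

If every $[B]F\ge1$, then $M_1(B)\ge\mu$. The coefficients of $1/Z$ are positive by (5). Multiplying the two expansions and using $u_x^2=u_x$ gives
$$[B](F/Z)\ge[B]F\cdot[\emptyset](1/Z)\ge\frac1{c+1}.$$
So $M_2(B)\ge1/(c+1)$.

**Choosing the small parameters.** Apply Proposition 2 with $\eta=2^{-\operatorname{poly}(|\psi|)}$ sufficiently small. Then realize the ideal rule so that $|K-K^*|\le\eta^{r+2}$ for all pairs. By Proposition 1, the resulting almost reversible matrix is computable in polynomial time.

If $\psi$ is a no-instance, every $K(i,A)$ is positive, so $Q$ is a RUM. If $\psi$ is a yes-instance, some $K(i,A)\le-\eta^{r+1}/2$. This polynomial has at most $2^{N-1}$ terms, so $d(Q)\ge2^{-N}\eta^{r+1}$. This proves both hardness claims.

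**Regularity.** In either case every $K(i,A)\ge-C'\eta^{r+1}$, where $C'=2^{\operatorname{poly}(|\psi|)}$ is independent of $\eta$. Since $r\ge2$, claim 3 of Proposition 2 gives $K(i,\{j\})\ge\eta^2/(2C)$. For distinct $i,j\in T$, equation (1) yields
$$p_{i,T-j}-p_{iT}=\sum_{A\subseteq U\setminus T}K(i,A+j)\ge\frac{\eta^2}{2C}-2^NC'\eta^{r+1}.$$
This is positive for a sufficiently small $\eta$ of polynomial bit length.

**Membership in (ii).** Put $\beta=\delta/(N2^{N+1})$. The uniform choice rule has polynomials $1/\big(N\binom{N-1}{|A|}\big)\ge1/(N2^N)$. If every $K(i,A)\ge-\beta$, mixing in the uniform rule with weight $\delta/2$ gives a RUM, so $d(Q)\le\delta/2$. Thus $d(Q)\ge\delta$ forces some $K(i,A)<-\beta$.

Each $p_{iT}$ is computable in polynomial time by linear algebra. Round these probabilities to a common dyadic grid of polynomial bit length, fine enough that the resulting sums satisfy $|\widetilde K-K|\le\beta/4$.

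After scaling, $\widetilde K(i,A)$ is an exponential sum of polynomial-time computable integers. Comparing such a sum with a threshold is a $\mathsf{PP}$ predicate. The condition that $\widetilde K(i,A)\ge-\beta/2$ for all $(i,A)$ is therefore in $\mathsf{coNP}^{\mathsf{PP}}$, and it separates the two cases. ∎

Toda's theorem [12] places the polynomial hierarchy inside $\mathsf P^{\mathsf{PP}}$. So recognizing RUM rate matrices lies in no level of that hierarchy unless it collapses. One perturbed rate is also the fewest possible, since reversible matrices always give RUMs.

The small tolerance in Theorem 2 cannot be replaced by an inverse polynomial one. By Hoeffding's inequality and a union bound, every RUM is within $\delta/2$ of a uniform mixture of $O(N/\delta^2)$ rankings (compare [15]). For $\delta\ge1/\operatorname{poly}(N)$, one can guess this mixture and check it on all menus. The promise problem then lies in $\Sigma_2^p$, so it is not $\mathsf{coNP}^{\mathsf{PP}}$-hard unless the hierarchy collapses.

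### 5.4 Large violations of regularity

At constant tolerance the problem remains NP-hard. Here we drop almost reversibility.

**Theorem 3.** *Fix a rational $0<\delta<1/4$. From a 3-CNF formula one can compute in polynomial time a positive rate matrix, written in binary, such that:*

- *if the formula is unsatisfiable, there is a ranking whose top item in every menu is chosen with probability at least $1-\delta$;*
- *if it is satisfiable, there are $z\in S\subset T$ with $p_{zS}\le\delta$ and $p_{zT}\ge1-\delta$.*

*In particular, distinguishing $d(Q)\ge\frac12-\delta$ from $d(Q)\le\delta$ is NP-hard.*

*Proof.* Let the formula have $m$ clauses of three literals each. The items are $0$, $1$, the literal occurrences in clause order, and finally $z$. The *layers* are $\{1\}$, then the $m$ clauses, then $\{z\}$. Put $R=N3^{m+1}$ and $\Lambda=4RN^{m+1}/\delta^2$.

Apply Proposition 1 with $a_{01}=\Lambda$, $b_{01}=1$, and $a_{0j}=b_{0j}=1$ for $j\ge2$. For $1\le i<j$, set
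$$a_{ij}=\begin{cases}1&i\text{ is in the layer just before }j,\\1/\Lambda&\text{otherwise,}\end{cases}\qquad b_{ij}=\begin{cases}\Lambda&i,j\text{ are complementary literals,}\\1&\text{otherwise.}\end{cases}$$
We have $a_{ij}\le b_{ij}$ except at $(0,1)$. So $h_j\le\Lambda$ on all menus, and $h_j\le1$ unless both $0$ and $1$ are present. The contribution of $\min T$ gives $h_j\ge1/(N\Lambda^2)$.

Set $\rho=\delta/(2N^2\Lambda^3)$ and
$$\gamma_0=1,\qquad\gamma_z=\frac{\delta}{2R},\qquad\gamma_j=\gamma_z\rho^j\quad(1\le j\le N-2).$$
Consider the ranking $0\succ z\succ1\succ2\succ\cdots$. In every menu containing $i$ and $j$,
$$i\succ j\ \text{ and }\ j\ne z\quad\Longrightarrow\quad\frac{\gamma_jh_j}{\gamma_ih_i}\le\rho N\Lambda^3=\frac\delta{2N}.\tag{11}$$

Suppose the formula is unsatisfiable, and let $T\supseteq\{0,1,z\}$. Write $b_j\ge1$ for the denominator in the recursion at $j$. For $j\ge2$,
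$$h_j\le\frac1{b_j}\Big(N+\sum_{i\in T\text{ in the preceding layer}}h_i\Big).$$
Unroll this inequality from $z$. The additive terms contribute at most $N(1+3+\dots+3^m)$.

Each of the at most $3^m$ paths back to item $1$ selects one literal per clause, so it contains a complementary pair. The later member of that pair has $b_j\ge\Lambda$, and the path contributes at most $1$. Thus $h_z\le R$, a bound that also holds when $0$ or $1$ is absent.

It follows that $\gamma_zh_z\le\delta/2$. Together with (11), this gives the top item of each menu a share of at least $1/(1+\delta)$ of $\sum_j\gamma_jh_j$.

Now suppose the formula is satisfiable. Let $T$ consist of $0,1,z$, and one true literal from each clause under a satisfying assignment. All $b_j\le N$, so $h_z\ge\Lambda/N^{m+1}$ and $\gamma_zh_z\ge2/\delta$. By (11), the share of $z$ is at least $1/(1+\delta)$. On $S=\{0,z\}$, detailed balance gives $p_{zS}=\gamma_z/(1+\gamma_z)\le\delta$.

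Choose $\varepsilon$ so that the error in Proposition 1 is at most $\delta^2/2$. Since $1/(1+\delta)-\delta^2/2\ge1-\delta$, both claims follow. Finally, every RUM has $p'_{zT}\le p'_{zS}$, so $d(Q)\ge\frac12-\delta$ in the satisfiable case. ∎

## 6 Conclusion

Although the PCMC model has only quadratically many parameters, characterizing its random utility members requires every essential Block–Marschak inequality. Any other description by polynomial signs has exponential total degree. For rates given in binary, recognition lies outside the polynomial hierarchy unless that hierarchy collapses. Both obstructions arise from changing one rate of a reversible chain.

Several questions remain. Our reductions use widely separated rates, so they do not settle the complexity when rate ratios are polynomially bounded, or when $q_{ij}+q_{ji}=1$ for all pairs. Our matching upper bound requires a tolerance, and we do not know whether exact recognition also lies in $\mathsf{coNP}^{\mathsf{PP}}$. Finally, the results leave room for useful sufficient conditions, which may be the more practical goal for fitted models.

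## References

[1] S. Ragain and J. Ugander. Pairwise choice Markov chains. *NIPS*, 2016. arXiv:1603.02740.

[2] H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 1960.

[3] J.-C. Falmagne. A representation theorem for finite random scale systems. *Journal of Mathematical Psychology* 18, 1978.

[4] S. Fiorini. A short proof of a theorem of Falmagne. *Journal of Mathematical Psychology* 48, 2004.

[5] J.-P. Doignon and K. Saito. Adjacencies on random ordering polytopes and flow polytopes. arXiv:2207.06925.

[6] K. Valkanova. Markov stochastic choice. arXiv:2410.22001.

[7] P. C. Fishburn and J.-C. Falmagne. Binary choice probabilities and rankings. *Economics Letters* 31, 1989.

[8] H. Chang, K. Saito, and M. Zhu. Alternative computational formulations for testing discrete-choice random utility models: half-space and network-flow formulations. arXiv:2611.19177.

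[9] D. Chakrabarty and Z. Huang. Testing coverage functions. arXiv:1205.1587.

[10] H. Fournier, G. Malod, and S. Mengel. Monomials in arithmetic circuits: complete problems in the counting hierarchy. arXiv:1110.6271.

[11] M. L. Littman, J. Goldsmith, and M. Mundhenk. The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research* 9, 1998.

[12] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing* 20, 1991.

[13] H. A. Simon and A. Ando. Aggregation of variables in dynamic systems. *Econometrica* 29, 1961.

[14] P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[15] F. Chierichetti, R. Kumar, and A. Tomkins. Light RUMs. *ICML*, 2021.
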